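# A Short Convergence Proof for Foresighted Deception in Finite Discounted Security Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Islam, Jin and Dai introduced the stochastic deception game (SDG), together with an iterative algorithm and a learning algorithm for the defender. This paper gives short convergence proofs for both, in their model with finite state and action sets and a discount factor below one. The iterative algorithm converges geometrically by a one-line comparison inequality. The learning algorithm converges almost surely, provided that the learning rates are square summable and have a divergent sum on every state–action triple. Its proof adds the tail of the noise series to the error, which cancels the noise exactly. No theorem on stochastic approximation is used. The original statements need three corrections, each justified by a counterexample: monotone convergence requires a sign condition, mixed strategies may only approach the optimal set when the optimum is not unique, and the condition on every triple cannot be omitted.**

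## I. Introduction

A defender can profit from hiding the state of its system, and when that state evolves, the profit carries over to later rounds. He, Islam, Jin and Dai [1] captured this effect by adding a costly deception step to a zero-sum stochastic game. Their main results, Propositions 1 and 2 of [1], assert the convergence of an iterative algorithm for a known environment and of a learning algorithm for an unknown one.

Two lines of earlier work bear on these results. The first is the contraction method of Shapley [2] and Blackwell [3] for discounted problems. The second is the analysis of Q-learning [4] and its version for games [5]. Convergence of Q-learning has been proved through an auxiliary action-replay process [4, 6], an induction over shrinking boxes [7], a rescaling argument [8], comparison with a second random iteration [9], and a Lyapunov function [10]. The proof closest to the present one appears in the recent survey [11]. It applies martingale convergence to the noise series and then controls reweighted partial sums of that series.

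The proofs in [1] are harder than they need to be. The first uses separate inductions for boundedness and monotonicity, and a linear-programming description of the stage game. The second imports its probabilistic content from [9]. Both also have gaps, which are identified in Section V.

In this paper, the deception step is kept in the form of a maximum, so that the iterative algorithm falls directly under the contraction method. For the learning algorithm, one change of variable turns the error recursion into a running average with no noise term. This removes the auxiliary processes, inductions over boxes, Lyapunov functions and reweighted sums of the proofs above. The only results imported are Banach's fixed-point theorem and the convergence theorem for square-integrable martingales.

The ingredients are classical, and the contribution is the short route through them. The comparison inequality is Blackwell's criterion [3]. Measuring the noise at the fixed point follows [9, 12]. Adding a tail of the noise to the iterate is a form of the perturbed-state device of stochastic approximation [13], and the closing $\limsup$ argument is standard.

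The propositions of [1] are false if read literally, so they are proved here with three corrections. Monotone increase is proved under a necessary and sufficient sign condition. The mixed strategies are shown to approach the optimal sets, and to converge when the optimum is unique. For learning, the rates must have a divergent sum on every state–action triple.

Section II recalls the model. Sections III and IV state the two convergence results, whose proofs are in the appendices. Section V gives the counterexamples and returns to the application in [1]. Section VI concludes.

## II. Problem Formulation

### A. The Network Protection Game

The motivating example of [1] has $K$ nodes, each healthy or infected. In every timeslot the defender protects a set $a^D$ of nodes and the attacker attacks a set $a^A$. A node chosen only by the defender becomes healthy, and a node chosen only by the attacker becomes infected. Contested nodes change state at random, after which the infection spreads with probability $p_{\inf}$. With $k$ healthy nodes, the defender earns
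$$\varphi(k)-\varphi_D|a^D|+\varphi_A|a^A|,$$
where $\varphi$ is a profit function and $\varphi_D,\varphi_A\ge0$ are costs per node.

### B. The SDG Model

In general, the state set $\mathcal S$ and the action sets $\mathcal D,\mathcal A$ are finite. A triple $x=(s,a^D,a^A)$ gives the defender a reward $R(x)$ and leads to state $s'$ with probability $P(s'|x)$. The discount factor is $\beta\in[0,1)$. Write $\|\cdot\|$ for the max-norm, and put
$$(PV)(x)=\sum_{s'}P(s'|x)V(s'),\qquad M=\frac{\|R\|}{1-\beta}.$$
For a function $Q$ of triples, $Q(s)$ denotes the matrix $Q(s,\cdot,\cdot)$. Inequalities between arrays are entrywise.

Before acting, the defender pays $d\ge0$ for a deception that succeeds with probability $p(d)=1-e^{-\lambda d}$, where $\lambda\ge0$. The defender learns the outcome, and a deceived attacker plays uniformly at random. For a payoff matrix $q$, the values after failure and after success are therefore
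$$\mathrm{NE}(q)=\max_\pi\min_{j\in\mathcal A}\sum_{i\in\mathcal D}\pi(i)q(i,j),\qquad
\mathrm{BR}(q)=\max_\pi\frac1{|\mathcal A|}\sum_{i,j}\pi(i)q(i,j),\tag{1}$$
where $\pi$ ranges over the distributions on $\mathcal D$. Paying $d$ is worth
$$h(d,q)=-d+(1-p(d))\,\mathrm{NE}(q)+p(d)\,\mathrm{BR}(q).$$
The defender's problem in [1] is to maximize all entries of $V$ over $d:\mathcal S\to[0,\infty)$, subject to
$$V(s)=h\big(d(s),(R+\beta PV)(s)\big)\quad\text{for all }s.\tag{P}$$

## III. Solving the SDG

Define
$$H(q)=\max_{d\ge0}h(d,q),\qquad (TV)(s)=H\big((R+\beta PV)(s)\big).\tag{2}$$
With $\Delta=\mathrm{BR}(q)-\mathrm{NE}(q)$, one has $\partial h/\partial d=-1+\lambda\Delta e^{-\lambda d}$. Hence the unique maximizer in (2) is
$$d^*(q)=\lambda^{-1}\log\max\{1,\lambda\Delta\},\tag{3}$$
read as $0$ if $\lambda=0$. Equations (2) and (3) of [1] compute exactly $d^*$ and $H$. Note that $H(0)=0$.

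*Lemma 1:* If $q\le q'+c$ for a real constant $c$, then $H(q)\le H(q')+c$, and likewise for NE and BR. In particular, all three maps are 1-Lipschitz in the max-norm.

*Proof:* An inequality $u\le u'+c$ is preserved by taking averages, minima and maxima, and by subtracting the same cost from both sides. The three maps are built from these operations. For the last assertion, take $c=\|q-q'\|$ and use symmetry. ∎

In this notation the iterative algorithm of [1], run without its stopping rule, is as follows.

**Algorithm 1** (known environment). Start from $Q_0=0$ and $V_0=0$. For $n=1,2,\dots$:

- Set $d_n(s)=d^*(Q_{n-1}(s))$ and $V_n(s)=H(Q_{n-1}(s))$ for every $s$.
- Set $Q_n=R+\beta PV_n$.
- For every $s$, compute the intermediate values $\mathrm{NE}(Q_n(s))$ and $\mathrm{BR}(Q_n(s))$, and any maximizers $\pi_{\mathrm{NE},n}(s)$ and $\pi_{\mathrm{BR},n}(s)$ in (1).

*Proposition 1:* The map $T$ has a unique fixed point $V_c$. Put $Q_c=R+\beta PV_c$ and $d_c(s)=d^*(Q_c(s))$. Algorithm 1 has the following properties.

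1. $V_n\to V_c$, $Q_n\to Q_c$ and $d_n\to d_c$. The intermediate values converge to $\mathrm{NE}(Q_c(s))$ and $\mathrm{BR}(Q_c(s))$.
2. Every limit point of $\pi_{\mathrm{NE},n}(s)$ or $\pi_{\mathrm{BR},n}(s)$ is a maximizer of the corresponding problem (1) for $Q_c(s)$. Each sequence converges if that maximizer is unique.
3. $\|V_n-V_c\|\le\beta^{n-1}M$ for $n\ge1$. The sequence $V_n$ is non-decreasing if and only if $H(R(s))\ge0$ for all $s$. It is non-increasing if and only if $H(R(s))\le0$ for all $s$.

*Proof:* Given in Appendix A. ∎

In [1] the limit is presented only as a good solution of (P). It is in fact optimal.

*Corollary 1:* The pair $(d_c,V_c)$ satisfies (P), and every pair $(d,V)$ satisfying (P) has $V\le V_c$.

*Proof:* The first claim restates $V_c=TV_c$. For the second, $h\le H$ gives $V\le TV$. By Appendix A, $T$ is an order-preserving contraction, so $V\le T^nV\to V_c$. ∎

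## IV. Learning in SDG

When $P$ is unknown, the defender follows a single trajectory $x_n=(s_n,a_n^D,a_n^A)$ and uses learning rates $\alpha_n\in[0,1]$.

**Algorithm 2** (unknown environment). Start from $Q_0=0$, $V_0=0$ and $d_0=0$. For $n=1,2,\dots$:

- Observe $s_n$. Set $d_n(s_n)=d^*(Q_{n-1}(s_n))$ and $V_n(s_n)=H(Q_{n-1}(s_n))$.
- Deceive, act, observe $x_n$ and $s_{n+1}$, and set
$$Q_n(x_n)=(1-\alpha_n)Q_{n-1}(x_n)+\alpha_n\big(R(x_n)+\beta V_{n-1}(s_{n+1})\big).\tag{4}$$
- Carry over all other entries of $d$, $V$ and $Q$. Obtain the intermediate values and strategies from $Q_n$ as in Algorithm 1.

In [1] the defender mixes its current strategy with uniform exploration. Here both players may use any rule for choosing actions. Formally, let $(\mathcal F_n)$ be a filtration such that $x_n$ and $\alpha_n$ are $\mathcal F_n$-measurable and
$$\mathbb P(s_{n+1}=s'\mid\mathcal F_n)=P(s'|x_n).$$
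Note that $V_{n-1}(s_{n+1})$ in (4) is a stored number, which may have been computed long before time $n$.

*Proposition 2:* Suppose that, almost surely,
$$\sum_n\alpha_n^2<\infty,\qquad\sum_n\alpha_n\mathbb 1_{\{x_n=x\}}=\infty\quad\text{for every triple }x.\tag{5}$$
Then, almost surely, properties 1 and 2 of Proposition 1 hold for Algorithm 2, with the same $V_c$, $Q_c$ and $d_c$.

*Proof:* Given in Appendix B. ∎

The exponential form of $p$ is needed only for (3). For any $p:[0,\infty)\to[0,1]$, define $H$ by a supremum. Then both propositions hold with the same proofs, apart from their assertions about $d_n$ and $d_c$.

## V. Examples

### A. Monotonicity and the Strategies

Proposition 1 of [1] asserts monotone convergence of $V_n$ and convergence of the strategies without further conditions. One family of games refutes both assertions.

Let $0<\beta<1$ and give the attacker a single action, so that $H(q)=\max_i q(i)$. There are three states $y_1,y_2,z$ and two defender actions. Under either action, $y_1$ pays $r+1$ and leads to $y_2$, while $y_2$ pays $r$ and leads to $y_1$. At $z$, action 1 pays $0$ and leads to $y_1$, while action 2 pays $\beta/(1+\beta)$ and leads to $y_2$.

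The difference $D_n=V_n(y_1)-V_n(y_2)$ satisfies $D_1=0$ and $D_{n+1}=1-\beta D_n$. Hence
$$D_n=\frac{1-(-\beta)^{n-1}}{1+\beta},\qquad Q_n(z,1)-Q_n(z,2)=\frac{(-\beta)^n}{1+\beta}.$$
The best action at $z$ is unique at every step and alternates forever. Thus neither strategy sequence converges, whatever the tie-breaking rule. This happens even for $r=0$, when all rewards are non-negative.

For $r=-1/2$, symmetry gives $V_n(y_1)=D_n/2$, which is not even eventually monotone. The induction in [1, Appendix A] fails at its first step, where it needs $Q_0=R+\beta PV_0$.

### B. The Condition on the Learning Rates

In place of the second condition of (5), only $\sum_n\alpha_n=\infty$ is assumed in [1]. Take $R\equiv1$, any transition law, and $\alpha_n<1$. Then $Q_c\equiv M$. Since $V_n\le M$ (Appendix B), the update (4) gives
$$M-Q_n(x)\ge M\prod_{k\le n}\big(1-\alpha_k\mathbb 1_{\{x_k=x\}}\big).$$
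So $Q_n(x)\to Q_c(x)$ forces the second condition of (5) on that sample path. The condition can fail under the assumptions of [1], for instance if the initial state is never re-entered.

Separately, the proof of [1, Lemma 2] uses the bound $|\mathrm{BR}(Q(s))-\mathrm{NE}(Q_c(s))|\le\|Q(s)-Q_c(s)\|$. This fails at $Q=Q_c$ whenever BR exceeds NE there. The conclusion of that lemma is true, by Lemma 1 above.

### C. The Network Protection Game

Suppose $\varphi\ge0$, as in the experiments of [1]. Protecting no node guarantees a non-negative reward, so $H(R(s))\ge\mathrm{NE}(R(s))\ge0$. Hence the values in Algorithm 1 do increase monotonically in this game.

For learning, suppose that $p_{\inf}<1$ and that, given the past and the current state, every action pair has probability at least some fixed $\epsilon>0$. Let the rates be deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Then (5) holds, as follows.

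Any state can be reached in one step by protecting its healthy nodes, attacking its infected nodes, and having no spread. So $\eta_n=\mathbb P(x_{n+2}=x\mid\mathcal F_n)$ is bounded below by a positive constant. By Lemma 2 of Appendix B, applied to even and odd $n$ separately, the series $\sum_n\alpha_{n+2}(\mathbb 1_{\{x_{n+2}=x\}}-\eta_n)$ converges almost surely. Since $\sum_n\alpha_{n+2}\eta_n=\infty$, (5) follows.

## VI. Conclusions and Future Works

For finite discounted SDGs, the iterative algorithm converges because optimizing the deception preserves a comparison inequality. Under (5), the learning algorithm converges because its error, shifted by the tail of the noise, is a running average of terms that are asymptotically smaller by the factor $\beta$. Convergence rates for learning, and rules that make the strategies converge when the optimum is not unique, are not treated here.

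## Appendix A: Proof of Proposition 1

*Proof:* If $V\le V'+c$, then $R+\beta PV\le R+\beta PV'+\beta c$, so Lemma 1 gives
$$TV\le TV'+\beta c.$$
With $c=0$, this says that $T$ preserves order. With $c=\|V-V'\|$, it says that $T$ is a $\beta$-contraction. By Banach's theorem, $T$ has a unique fixed point $V_c$. Since $|H(q)|\le\|q\|$, one has $\|V_c\|\le\|R\|+\beta\|V_c\|$, that is, $\|V_c\|\le M$.

Algorithm 1 has $V_0=V_1=0$ and $V_{n+1}=TV_n$ for $n\ge1$, which gives the error bound. Because $T$ preserves order, the sequence is non-decreasing exactly when $V_2\ge V_1$, and non-increasing exactly when $V_2\le V_1$. As $V_2(s)=H(R(s))$, property 3 follows.

Property 1 follows from $V_n\to V_c$ and the continuity of NE, BR and $d^*$.

For property 2, let $f(\pi,q)$ be either objective in (1), and let $\pi_n$ be the chosen maximizer for $Q_n(s)$. The function $f$ is continuous, so the inequality $f(\pi_n,Q_n(s))\ge f(\pi,Q_n(s))$ passes to the limit along any convergent subsequence, for every $\pi$. Thus every limit point is a maximizer for $Q_c(s)$. If there is only one maximizer, compactness of the simplex gives convergence. ∎

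## Appendix B: Proof of Proposition 2

*Proof:* The following standard form of martingale convergence is used.

*Lemma 2* ([14, Section 12.13]): Let $\xi_n$ be bounded and $\mathcal F_{n+1}$-measurable, with $\mathbb E[\xi_n\mid\mathcal F_n]=0$. If $\sum_n\mathbb E[\xi_n^2\mid\mathcal F_n]<\infty$ almost surely, then $\sum_n\xi_n$ converges almost surely.

Since $|H(q)|\le\|q\|$ and $\|R\|+\beta M=M$, induction gives $\|Q_n\|,\|V_n\|\le M$. Hence
$$L=\limsup_n\|Q_n-Q_c\|$$
is finite. By (5), every state $s$ is visited infinitely often, and each visit resets $V_n(s)$ to $H(Q_{n-1}(s))$. As $V_c(s)=H(Q_c(s))$, Lemma 1 gives
$$\limsup_n\|V_n-V_c\|\le L.\tag{6}$$

Fix a triple $x$ and put
$$\gamma_n=\alpha_n\mathbb 1_{\{x_n=x\}},\qquad w_n=R(x_n)+\beta V_c(s_{n+1})-Q_c(x_n).$$
Then $|w_n|\le2M$, and $\mathbb E[w_n\mid\mathcal F_n]=0$ by the definition of $Q_c$. By (5) and Lemma 2, $\sum_n\gamma_nw_n$ converges almost surely, so its tails
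$$t_n=\sum_{k>n}\gamma_kw_k$$
tend to $0$. From here on, fix a sample path on which this and (5) hold for all the finitely many triples.

Add the tail to the error by setting $u_n=Q_n(x)-Q_c(x)+t_n$. Since $t_n=t_{n-1}-\gamma_nw_n$, the noise term cancels from (4), leaving
$$u_n=(1-\gamma_n)u_{n-1}+\gamma_nb_n,\qquad b_n=\beta\,(V_{n-1}-V_c)(s_{n+1})+t_{n-1}.\tag{7}$$

Take any $c>\beta L$. By (6), there is an $N$ such that $|b_n|\le c$ for all $n>N$. For such $n$, (7) gives $|u_n|-c\le(1-\gamma_n)(|u_{n-1}|-c)$. Therefore
$$|u_n|-c\le(|u_N|-c)\prod_{k=N+1}^n(1-\gamma_k),$$
and the product tends to $0$ because $\sum_k\gamma_k=\infty$. Since $t_n\to0$ and $c>\beta L$ was arbitrary,
$$\limsup_n|Q_n(x)-Q_c(x)|\le\beta L.$$
Taking the maximum over $x$ gives $L\le\beta L$, so $L=0$.

Thus $Q_n\to Q_c$, and $V_n\to V_c$ by (6). Each visit to $s$ resets $d_n(s)$ to $d^*(Q_{n-1}(s))$, so $d_n\to d_c$. The assertions about intermediate values and strategies follow from $Q_n\to Q_c$ as in Appendix A. ∎
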